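# Multiclass Linear Classification with Two Features Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A separating hyperplane can be found in linear time when the number of features is fixed. No comparable algorithm is known for multiclass linear classifiers when the number of classes grows. In this work, we show that two features already make the problem as hard as general linear programming. We give linear-size reductions from linear programming to multiclass separability in the plane and to the Weston-Watkins support vector machine with two features. The threshold is sharp, since both problems have strongly polynomial algorithms with one feature. We also show that the least training error in the plane is NP-hard to approximate within any constant factor.

## 1 Introduction

A multiclass linear classifier gives each of $k$ classes an affine score and predicts the class with the largest score. This is the model behind multinomial logistic regression and multiclass support vector machines (SVMs) (Weston & Watkins, 1999; Crammer & Singer, 2001).

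For two classes, the difficulty of fitting the model is governed by the number of features $d$. When $d$ is unrestricted, finding a separating hyperplane is linear programming. When $d$ is fixed, it takes time linear in the number of examples (Megiddo, 1984).

For $k$ classes, separability is a linear program in $(d+1)k$ variables. Fixed-dimension algorithms therefore have running time bounds that are superpolynomial in $k$. The program is very special, however. It is specified by labeled points in $\mathbb R^d$, and each constraint involves only two classes. One may thus hope for a strongly polynomial, or even nearly linear, algorithm for fixed $d$ and arbitrary $k$. To our knowledge, neither such an algorithm nor evidence against one was known for any $d\ge2$.

In this work, we show that two features suffice to encode every linear program. The results are summarized below, where "dense" and "sparse" mean that the reduction has size linear in the number of all entries, or of nonzero entries, of the constraint matrix.

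| Features | Separability (with offsets) | Weston-Watkins SVM (no offsets) |
|---|---|---|
| $d=1$ | nearly linear time | strongly polynomial |
| $d=2$ | as hard as dense linear programming | as hard as sparse linear programming |
| $d\ge3$ | as hard as sparse linear programming | as hard as sparse linear programming |

In particular, separability in the plane has a strongly polynomial algorithm if and only if linear programming has one. The latter is the question behind the ninth problem of Smale (1998).

### 1.1 Related works

Earlier work relevant to this question comes from machine learning, computational geometry and the theory of structured linear programs.

Bennett & Mangasarian (1994) studied multiclass separability as a linear program. Among the soft-margin formulations, the Weston-Watkins SVM performed particularly well in the comparison of Doğan et al. (2016). It is commonly trained without offsets by dual block coordinate descent (Keerthi et al., 2008). Diakonikolas et al. (2026) proved a $k^{\Omega(\log k)}$ lower bound for the multiclass perceptron under Gaussian marginals. That bound concerns one algorithm, whereas our reductions apply to all algorithms.

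The decision regions of a multiclass linear classifier form a power diagram. Aurenhammer (1987) gave an efficient test of whether a given *simple* cell complex is of this form. When only labeled points are given, power diagrams and their generalizations are fitted by linear programming (Borgwardt, 2015; Alpers et al., 2015).

Itai (1978) proved that two-commodity flow is as hard as linear programming. Kyng & Zhang (2017) proved a nearly linear time analogue for linear equations, and Ding et al. (2022) did so for linear programs. These are the closest results to ours, and Proposition 5.2 is a variant of them. In those reductions one is free to choose which pairs of vertices interact. A labeled example gives no such freedom, because it compares its class with *every* other class. Our main task is to isolate chosen pairs without spending more features.

The geometric picture in Section 4 is related to the classical correspondence between polyhedral liftings, weavings and tensegrity frameworks (Roth & Whiteley, 1981; Whiteley, 1989).

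### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{0,t\}$. The $i$-th entry of a vector $v$ is $[v]_i$, its transpose is $v'$, and $\mathbb 1$ is the all-ones vector. Vector inequalities hold entrywise. A boldface letter such as $\mathbf w$ denotes a matrix with columns $w_j$. An *operation* is an arithmetic operation on, or a comparison of, two rational numbers. Sections whose numbers begin with "A" are in the appendix.

## 2 Multiclass linear classification

A data set is a list of examples $(x_i,y_i)\in\mathbb Q^d\times[k]$, $i\in[n]$, in which every class occurs. A classifier $f$ consists of scores $f_j(x)=w_j'x+c_j$. The *separability problem* asks for a classifier satisfying

$$f_{y_i}(x_i)>f_j(x_i)\qquad\text{for all } i\in[n],\ j\ne y_i. \tag{S}$$

An example is *correct* if its inequalities hold. The differences $f_{y_i}(x_i)-f_j(x_i)$ are called *margins*.

The hard-margin SVM minimizes $\|\mathbf w\|_F$ among classifiers whose margins are all at least 1. The *weight* $\Gamma$ of a separable data set is the minimum, over the same classifiers, of the largest absolute coefficient, offsets included.

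The Weston-Watkins SVM with parameter $C>0$ is

$$\min_{\mathbf w\in\mathbb R^{d\times k}}\ P(\mathbf w):=\frac12\|\mathbf w\|_F^2+C\sum_{i\in[n]}\sum_{j\ne y_i}\big(1-(w_{y_i}-w_j)'x_i\big)_+. \tag{P}$$

### 2.1 Training with one feature

**Proposition 2.1.** *Let $d=1$. Then (S) and the hard-margin SVM can be solved in $O(n+k\log k)$ operations, and (P) can be solved in strongly polynomial time.*

*Sketch of proof.* Separable classes occupy disjoint intervals. The dual of (P) is a flow problem with convex quadratic costs, to which the algorithm of Végh (2016) applies. See Section A.1. ∎

### 2.2 Linear programming

We use linear programming in the following form. Given $A\in\mathbb Q^{m\times p}$,

$$\text{find } z\in\mathbb R^p \text{ such that } Az>0. \tag{LP}$$

By Gordan's theorem, (LP) is infeasible exactly when the origin lies in the convex hull of the rows of $A$. General linear programming reduces in strongly polynomial time to deciding this membership (De Loera et al., 2020).

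Without loss of generality, $A$ has no zero row or column, and every row has $\ell_1$-norm at most 1. Let $s$ be the number of nonzero entries, so that $m,p\le s$. Let $D$ be a common denominator of the entries, and define

$$\gamma:=\max_{\|z\|_\infty\le1}\ \min_{r\in[m]}\,[Az]_r\in[0,1].$$

Then (LP) is feasible if and only if $\gamma>0$.

## 3 Reduction from linear programming

Our first result says that the solution set of any instance of (LP) is a linear image of the set of separating classifiers of a planar data set.

**Theorem 3.1.** *In $O(mp)$ operations, one can construct a data set in $\mathbb R^2$ with $n\le8(m+2)(p+2)$ examples, and a linear map $f\mapsto z(f)$, such that*

$$\{z(f): f\text{ solves (S)}\}=\{z: Az>0\}. \tag{1}$$

A third feature allows the reduction to preserve sparsity.

**Theorem 3.2.** *In $O(s\log 2s)$ operations, one can construct a data set in $\mathbb R^3$ with $n\le60s$ examples, and a linear map $f\mapsto z(f)$, such that (1) holds.*

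For the Weston-Watkins SVM, sparsity is preserved with two features and no offsets.

**Theorem 3.3.** *Let $C=1$. In $O(s\log 2s)$ operations, one can construct a data set in $\mathbb R^2$ with $n=O(s)$ examples, a matrix $\mathbf w^0$, and a linear map $z(\cdot)$, such that*

1. *$\min_r[Az(\mathbf w-\mathbf w^0)]_r\ge30\,\big(P(\mathbf w^0)-P(\mathbf w)\big)$ for every $\mathbf w$;*
2. *$P(\mathbf w^0)-\min P\ge\gamma^2/(10^5k)$.*

*Thus (LP) is infeasible if and only if $\mathbf w^0$ solves (P). If (LP) is feasible, any $\mathbf w$ with $P(\mathbf w)-\min P<\gamma^2/(10^5k)$ yields a solution.*

In all three theorems, each data coordinate has $O(\log(2sD))$ bits, and $z(\cdot)$ can be evaluated in $O(p)$ operations. The proofs are in Section 4, Section A.2 and Section 5, respectively.

Theorems 3.1 and 3.2 also apply to minimizing the total unregularized softmax or Crammer-Singer loss. On separable data the infimum of either loss is zero, and any classifier with total loss below $\log2$ solves (S).

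### 3.1 Consequences for algorithms

Below, $L$ bounds the bit length of the data coordinates and $c\ge1$ is a constant.

**Corollary 3.4.**

1. *Feasibility of (S) with $d=2$ can be decided in strongly polynomial time if and only if linear programming has a strongly polynomial algorithm. Such an algorithm for (P) with $d=2$ would also give one for linear programming.*
2. *Suppose that (P) with $d=2$ can be solved to accuracy $\epsilon$ in time $n^c\,\mathrm{poly}(L,\log(n/\epsilon))$. Then, given $0<\gamma_0\le\gamma$, one can solve (LP) in time $s^c\,\mathrm{polylog}(sD/\gamma_0)$.*
3. *Suppose that feasible instances of (S) can be solved in time $n^c\,\mathrm{poly}(L,\log n,\log(2+\Gamma))$. Then feasible instances of (LP) can be solved in time $(mp)^c\,\mathrm{polylog}(sD/\gamma)$ if the algorithm handles $d=2$, and in time $s^c\,\mathrm{polylog}(sD/\gamma)$ if it handles $d=3$.*
4. *For $d=2$, deciding feasibility of (S) is P-complete, and deciding whether a given matrix solves (P) is P-hard, under logspace reductions.*

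To interpret part 2, consider a solver that spends $\widetilde O(k)$ time per example. If it reached high accuracy in polylogarithmically many passes on all two-feature data, it would solve (LP) in time $\widetilde O(s^2)$. We know of no such algorithm for general sparse linear programs.

The planar reduction also preserves the number of errors exactly.

**Corollary 3.5.** *For $d=2$, it is NP-hard to approximate the least number of training errors of a multiclass linear classifier within any constant factor.*

Both corollaries are proved in Section A.3.

### 3.2 Exponentially large weights

The gap between one and two features can also be seen without any complexity assumption.

**Theorem 3.6.** *Let $k\ge3$ and $U\ge8k^2$ be integers, and consider separable data in $\{-U,\dots,U\}^d$. If $d=1$, then $\Gamma\le2kU$. If $d=2$, then $\Gamma\le(3U)^{3k}$, and some data set with $3(k-1)$ examples has*

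$$\Gamma\ge\frac1{6U}\left\lfloor\frac U{4k^2}\right\rfloor^{k-2}.$$

Hence the worst-case weight in the plane is $U^{\Theta(k)}$ for $U\ge k^3$ and large $k$. The multiclass perceptron started at zero has integer coefficients, each of which changes by at most $U$ per update. It therefore needs at least $\Gamma/U$ updates to solve (S). The proof of the theorem is in Section A.4.

## 4 Proof of Theorem 3.1

### 4.1 Intuition

We begin with a *base classifier* and place every example on the boundary between exactly two of its regions. Adding a large multiple of the base classifier to any other classifier then satisfies every inequality in (S) except those between tied classes. In effect, each example compares only two classes.

Next, we use an auxiliary class and four examples at the corners of a parallelogram to compare the slopes of two classes in a chosen direction. Finally, we arrange these comparisons in a grid of trapezoids. Each column of the grid carries a variable, and the slanted sides in each row carry the coefficients of an inequality.

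### 4.2 Comparing slopes

**Definition 4.1.** A *layout* in $\mathbb R^d$ is a set of classes, divided into *nodes* and *couplers*, with an affine base score $\phi_j$ for each class. Each coupler $e$ has an ordered pair $(a,b)$ of distinct nodes, a vector $t_e$, and points $x_{e,a},x_{e,b}$ such that

1. $t_e$ and $x_{e,a}-x_{e,b}$ are linearly independent;
2. for $u\in\{a,b\}$, the largest base score at each of the points $x_{e,u}\pm t_e$ is attained by $e$, by $u$, and by no other class.

The data set of the layout has four examples for each coupler:

$$(x_{e,a}+t_e,\,a),\quad(x_{e,a}-t_e,\,e),\quad(x_{e,b}+t_e,\,e),\quad(x_{e,b}-t_e,\,b).$$

**Lemma 4.2.** *Fix a layout.*

1. *If a classifier is correct on the four examples of $e$, then $(w_a-w_b)'t_e>0$.*
2. *Assign any vector $v_u$ to each node $u$. For all large $\Lambda$, there is a classifier with $w_u=v_u+\Lambda\nabla\phi_u$ at every node that has the following property. It is correct on all four examples of $e$ whenever $(v_a-v_b)'t_e>0$, and on at least three of them otherwise.*

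*Proof.* For part 1, the first two examples give $(w_a-w_e)'t_e>0$, and the last two give $(w_e-w_b)'t_e>0$.

For part 2, put $\psi_u(x)=v_u'x$ for each node. Call the two classes tied at an example its label and its *rival*.

If $(v_a-v_b)'t_e>0$, use condition 1 to choose an affine function $\psi_e$ with

$$\psi_e(x_{e,a})=\psi_a(x_{e,a}),\qquad\psi_e(x_{e,b})=\psi_b(x_{e,b}),\qquad(\nabla\psi_e)'t_e=\tfrac12(v_a+v_b)'t_e.$$

Under $\psi$, the label then beats its rival by $\frac12(v_a-v_b)'t_e$ at all four examples. Otherwise, choose $\psi_e$ so that the label beats its rival at the first three examples. This is possible because those three points are affinely independent.

Let $f=\psi+\Lambda\phi$. The margin against the rival does not depend on $\Lambda$. By condition 2, every other margin tends to $+\infty$ with $\Lambda$. ∎

### 4.3 A walk through of the construction

Append a zero column to $A$ and put $q=p+1$. Let $A_r\in\mathbb R^q$ be the $r$-th row of the result, and set $A_0=A_{m+1}=0$. For $0\le r\le m+1$, define

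$$\Delta_r:=3r\,\mathbb 1+A_r.$$

Then $0=\Delta_0<\Delta_1<\dots<\Delta_{m+1}$. Let $K_{r,0},\dots,K_{r,q+1}$ solve

$$K_{r,0}=K_{r,q+1}=0,\qquad 2K_{r,i}-K_{r,i-1}-K_{r,i+1}=[\Delta_r]_i\quad(i\in[q]). \tag{2}$$

This tridiagonal system can be solved in $O(q)$ operations, and its solution is

$$K_{r,i}=\sum_{j\in[q]}\frac{\min\{i,j\}\,(q+1-\max\{i,j\})}{q+1}\,[\Delta_r]_j. \tag{3}$$

By (2), $K_{r,i}$ is concave in $i$. By (3), it is strictly increasing in $r$ for $i\in[q]$.

We refine $K$ to an array $\kappa_{l,j}$ with $0\le l\le2m+2$ and $0\le j\le2q+2$. Set $\kappa_{2r,2i}=K_{r,i}$. For even $l$ and odd $j$, average the entries at $j\pm1$. For odd $l$, average the entries at $l\pm1$. The new array is concave in $j$ and vanishes for $j\in\{0,2q+2\}$. For all other $j$, it is strictly increasing in $l$.

**Base scores.** Let $g_j$ be the continuous function on $[0,2m+3]$ with $g_j(0)=0$ and slope $\kappa_{l,j}$ on $[l,l+1]$. Give the class $\langle l,j\rangle$ the score

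$$\phi_{l,j}(\xi,\eta):=j\xi-\tfrac12j^2+g_j(l)+\kappa_{l,j}(\eta-l).$$

For $j=0$ this does not depend on $l$, and we merge these classes into one. We do the same for $j=2q+2$.

**Lemma 4.3.** *Let $B_j(\eta):=j-\frac12+g_{j-1}(\eta)-g_j(\eta)$ for $1\le j\le 2q+2$. Then $B_{j+1}-B_j\ge1$. Within the strip $0\le\eta\le2m+3$, an unmerged class $\langle l,j\rangle$ attains the largest base score exactly on the trapezoid*

$$l\le\eta\le l+1,\qquad B_j(\eta)\le\xi\le B_{j+1}(\eta).$$

*The two merged classes attain it exactly where $\xi\le B_1(\eta)$ and where $\xi\ge B_{2q+2}(\eta)$, respectively.*

*Proof.* For $0<j<2q+2$, the slopes of $g_j$ strictly increase. Hence $\max_l\phi_{l,j}=j\xi-\frac12j^2+g_j(\eta)$, and the maximum is attained exactly when $\eta\in[l,l+1]$. The same expression gives the scores of the merged classes.

The expression for $j$ exceeds the one for $j-1$ by $\xi-B_j(\eta)$. Since $g_j(\eta)$ is a nonnegative combination of the sequences $\kappa_{l,\cdot}$, it is concave in $j$. Thus $B_{j+1}-B_j=1+2g_j-g_{j-1}-g_{j+1}\ge1$, and the claims follow. ∎

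**Nodes.** The nodes are the classes $\langle2r,2i\rangle$. We denote the gradient of the score of this node in a classifier $f$ by $w_{r,i}$. The vectors $w_{\mathrm L}:=w_{r,0}$ and $w_{\mathrm R}:=w_{r,q+1}$ do not depend on $r$.

**Vertical couplers.** For $0\le r\le m$ and $i\in[q]$, the class $\langle2r+1,2i\rangle$ couples $a=\langle2r+2,2i\rangle$ with $b=\langle2r,2i\rangle$. Its points are the midpoints of its top and bottom sides, and $t_e=(\frac14,0)$.

**Horizontal couplers.** For $0\le r\le m+1$ and $i\in[q+1]$, the class $\langle2r,2i-1\rangle$ couples $a=\langle2r,2i-2\rangle$ with $b=\langle2r,2i\rangle$. Its points are the midpoints of its left and right sides. Because of the averaging, both sides are parallel to

$$d_{r,i}:=(K_{r,i-1}-K_{r,i},\ 2).$$

We take $t_e=d_{r,i}/8$ if $r\in[m]$, and $t_e=-d_{r,i}/8$ if $r\in\{0,m+1\}$. We call these the couplers of *row $r$*.

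Classes with two odd indices are discarded. Each point $x_{e,u}\pm t_e$ lies in the relative interior of the side shared by $e$ and $u$, and the two sides used by $e$ lie on distinct lines parallel to $t_e$. By Lemma 4.3, we have a layout.

There are at most $2(m+2)(p+2)$ couplers, which gives the stated bound on $n$. Computing the $g_j$ by running sums takes $O(mp)$ operations in total. By (3), the coordinates have a common denominator of size $O(pD)$ and magnitude polynomial in $m$ and $p$.

### 4.4 Putting it all together

Given a classifier $f$, define $\beta:=2[w_{\mathrm R}-w_{\mathrm L}]_2$, and define $z_r\in\mathbb R^q$ by

$$[z_r]_i:=\Big[w_{r,i}-w_{\mathrm L}-\tfrac i{q+1}(w_{\mathrm R}-w_{\mathrm L})\Big]_1.$$

Let $z(f)$ consist of the first $p$ entries of $z_{m+1}$. The base classifier has $[w_{r,i}]_1=2i$, so $z(\phi)=0$.

The key identity is

$$\sum_{i=1}^{q+1}(w_{r,i-1}-w_{r,i})'d_{r,i}=\Delta_r'z_r-\beta. \tag{4}$$

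The second coordinates telescope to $-\beta$. In the first coordinates we may replace $[w_{r,i}]_1$ by $[z_r]_i$, taken to be zero at $i=0$ and $i=q+1$. Indeed, the two differ by an affine function of $i$, and $\sum_i(K_{r,i-1}-K_{r,i})=0$. Summation by parts and (2) then give $\Delta_r'z_r$.

Call the vertical couplers and those of rows $0$ and $m+1$ *structural*.

**Lemma 4.4.**

1. *If $f$ is correct on the examples of all structural couplers and of row $r\in[m]$, then $[Az(f)]_r>0$.*
2. *For every $z\in\mathbb R^p$, there is a classifier with $z(f)=z$ that makes at most one error in each row $r\in[m]$ with $[Az]_r\le0$, and no other errors.*

*Proof.* For part 1, apply Lemma 4.2(1). By (4), rows $0$ and $m+1$ give

$$\beta>0\qquad\text{and}\qquad\beta>3(m+1)\,\mathbb 1'z_{m+1}.$$

A convex combination of these gives $\beta>3r\,\mathbb 1'z_{m+1}$. The vertical couplers give $z_{m+1}>z_r$, and row $r$ gives $\Delta_r'z_r>\beta$. Since $\Delta_r>0$,

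$$3r\,\mathbb 1'z_{m+1}+[Az(f)]_r=\Delta_r'z_{m+1}>\Delta_r'z_r>\beta>3r\,\mathbb 1'z_{m+1}.$$

For part 2, extend $z$ to $\bar z\in\mathbb R^q$ with $\mathbb 1'\bar z=0$. Choose $\beta>0$ smaller than every positive entry of $Az$. For a small $\varepsilon>0$, set

$$v_{\mathrm L}=0,\qquad v_{\mathrm R}=(0,\beta/2),\qquad[v_{r,i}]_1=[\bar z]_i-\varepsilon(m+1-r)\quad(i\in[q]).$$

Every vertical coupler has $(v_a-v_b)'t_e>0$. Now evaluate (4) with $v$ in place of $w$. Its right side is $-\beta$ for $r\in\{0,m+1\}$ and is $[Az]_r-\beta-\varepsilon(m+1-r)\mathbb 1'\Delta_r$ for $r\in[m]$. For small $\varepsilon$, the latter is positive whenever $[Az]_r>0$.

The entries $[v_{r,1}]_2,\dots,[v_{r,q}]_2$ are still free. By choosing them in order, we can give the first $q$ terms on the left of (4) arbitrary values. In a row $r\in[m]$ with $[Az]_r\le0$, make these terms positive. In every other row, make all $q+1$ terms equal, so that each has the required sign.

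Lemma 4.2(2) now gives the classifier, and $z(f)=z$ because $z(\phi)=0$. ∎

The two parts of Lemma 4.4 are the two inclusions in (1). This proves Theorem 3.1. ∎

## 5 Proof of Theorem 3.3

### 5.1 Intuition

We choose $\mathbf w^0$ so that selected example-class pairs sit at the kink of the hinge and no other pair does. Near $\mathbf w^0$, all the unselected hinge terms add up to an affine function.

We cancel this function using examples of small norm. Such an example $(x,y)$ activates every hinge, so its loss is $k-1-(kw_y-\sum_jw_j)'x$. These losses interact only through the sum $\sum_jw_j$, which makes them easy to prescribe. What remains is a penalty function for a system of pairwise comparisons.

### 5.2 Pairwise comparisons

**Definition 5.1.** A *comparison* is a triple $e=(a,b,\theta)$, where $a\ne b$ are nodes and $\theta\in\mathbb Q$. If $\mathbf v$ assigns a vector in $\mathbb R^2$ to each node, we put

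$$\mathrm{gap}_e(\mathbf v):=[v_a-v_b]_1+\theta\,[v_a-v_b]_2.$$

Systems of comparisons are dual to two-commodity flows. The next result adapts the completeness theorems of Itai (1978) and Kyng & Zhang (2017) to strict inequalities, with a size independent of the coefficients.

**Proposition 5.2.** *In $O(s)$ operations, one can construct $1+p+s$ nodes, $2s+m$ comparisons with $\theta\in[0,1]$, and a linear map $z(\mathbf v)$, such that:*

1. *Each $[Az(\mathbf v)]_r$ is a fixed nonempty linear combination of gaps with coefficients in $(0,3]$.*
2. *If $Az\ge0$, then some $\mathbf v$ with $z(\mathbf v)=z$ has all gaps nonnegative and all entries at most $4\|z\|_\infty$ in absolute value.*
3. *If $Az>0$, then some $\mathbf v$ with $z(\mathbf v)=z$ has all gaps positive.*
4. *The nodes have colors $\chi\in\{0,1,2\}$, and compared nodes have different colors.*

*Proof.* Create a node $o$ and a node $j$ for each variable, all of color 0. Define $[z(\mathbf v)]_j=[v_j-v_o]_1$.

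Suppose that row $r$ has nonzero entries $\lambda_1,\dots,\lambda_\nu$ in columns $j_1,\dots,j_\nu$. Create new nodes $u_1,\dots,u_\nu$, colored alternately 1 and 2, and let $u_0=u_{\nu+1}=o$. Put $\sigma_l=2+\lambda_1+\dots+\lambda_l\in[1,3]$. Add

- the *chain* comparisons $(u_l,u_{l+1},1/\sigma_l)$ for $0\le l\le\nu$;
- for $l\in[\nu]$, the *link* comparison $(j_l,u_l,0)$ if $\lambda_l>0$, or $(u_l,j_l,0)$ if $\lambda_l<0$.

Part 4 holds by construction. Write $v_{u_l}=(\alpha_l,\omega_l)$. The chain gaps, weighted by $\sigma_l$, add up to

$$\sum_{l=0}^{\nu}\big(\sigma_l(\alpha_l-\alpha_{l+1})+\omega_l-\omega_{l+1}\big)=\sum_{l=1}^\nu\lambda_l(\alpha_l-\alpha_0).$$

The link gaps, weighted by $|\lambda_l|$, add up to $\sum_l\lambda_l([v_{j_l}]_1-\alpha_l)$. The total is $[Az(\mathbf v)]_r$, which proves part 1.

For the remaining parts, set $v_o=0$ and $v_j=([z]_j,0)$. The choice

$$\alpha_l=[z]_{j_l},\qquad\omega_l=\sum_{i<l}\lambda_i\alpha_i-\sigma_{l-1}\alpha_l\qquad(l\in[\nu])$$

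makes every gap of the row zero except the last chain gap, which equals $[Az]_r/\sigma_\nu$. This proves part 2.

More generally, choosing first the $\alpha_l$ and then the $\omega_l$ lets us prescribe all gaps of the row except the last chain gap. Set them equal to $[Az]_r$ divided by the sum of the coefficients in part 1. Then the last gap has that value too. This proves part 3. ∎

### 5.3 A walk through of the construction

Apply Proposition 5.2 to the matrix $\frac12[\,A\ \ \mathbb 1\,]$, and write its linear map as $(z(\mathbf v),\tau(\mathbf v))\in\mathbb R^p\times\mathbb R$. There are $k=O(s)$ nodes, which will be our classes, and $M=O(s)$ comparisons. Number the nodes $1,\dots,k$ and define

$$h_j:=2\chi(j)+j/k,\qquad w_j^0:=\Big(h_j-\tfrac1k\textstyle\sum_ih_i,\ 0\Big).$$

Distinct nodes satisfy $1/k\le|h_i-h_j|<5$. Compared nodes satisfy $|h_a-h_b|>1$.

**Comparison examples.** Let $Q=100k$. For each comparison $e=(a,b,\theta)$, add two examples with label $a$:

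$$x_e:=\frac{(1,\theta)}{h_a-h_b},\qquad\tilde x_e:=x_e+\delta_e.$$

Here $\delta_e\in[1/Q,2/Q)^2$ is chosen so that $Q(x_e+\tilde x_e)\in\mathbb Z^2$. The second example serves only to keep denominators small.

At $\mathbf w^0$, the margin of $x_e$ against class $j$ is

$$1+\frac{h_b-h_j}{h_a-h_b}.$$

It equals 1 for $j=b$, and otherwise differs from 1 by more than $1/(5k)$. Passing to $\tilde x_e$ adds $(h_a-h_j)[\delta_e]_1$, whose absolute value is below $1/(10k)$. Thus, for $j\ne b$, the two margins lie on the same side of 1. For $j=b$, the margin of $\tilde x_e$ differs from 1 by more than $1/Q$, and it is below 1 exactly when $h_a<h_b$.

Let $J_e$ be the set of $j\ne a$ against which $\tilde x_e$ has margin below 1. Define $\mathbf R\in\mathbb R^{2\times k}$ by the identity

$$\langle\mathbf R,\mathbf v\rangle=\langle\mathbf w^0,\mathbf v\rangle-\sum_{e=(a,b,\theta)}\ \sum_{j\in J_e}(v_a-v_j)'(x_e+\tilde x_e)-\frac{\tau(\mathbf v)}{30}. \tag{5}$$

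The right side vanishes when all columns of $\mathbf v$ are equal, so $\sum_yR_y=0$. Since $\|x_e+\tilde x_e\|_\infty\le3$, we also have $\sum_y\|R_y\|_\infty\le6k(M+1)$.

**Balancing examples.** For each class $y$, add $n_y:=1+\lfloor10\|R_y\|_\infty/k\rfloor$ copies of the example $(R_y/(kn_y),\,y)$. There are at most $k+60(M+1)$ of these examples. Their margins at $\mathbf w^0$ are at most $1/2$ in absolute value. Hence the derivative of their total loss in direction $\mathbf v$ is

$$-\sum_y\Big(kv_y-\sum_jv_j\Big)'\frac{R_y}k=-\langle\mathbf R,\mathbf v\rangle. \tag{6}$$

When the classes are sorted by $h$, each set $J_e\cup\{a\}$ is an initial or a final segment. Thus $\mathbf R$ can be computed by prefix sums. Each rounding takes $O(\log 2s)$ operations by binary search. The entries of $\mathbf R$ are multiples of $1/(300k)$, so all coordinates have $O(\log(2sD))$ bits.

### 5.4 Putting it all together

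**Lemma 5.3.** *For every $\mathbf v$,*

$$P(\mathbf w^0+\mathbf v)-P(\mathbf w^0)\ \ge\ \frac12\|\mathbf v\|_F^2+\frac{\tau(\mathbf v)}{30}+\sum_{e=(a,b,\theta)}\frac{(-\mathrm{gap}_e(\mathbf v))_+}{|h_a-h_b|}. \tag{7}$$

*Equality holds if all entries of $\mathbf v$ are at most $1/(600k)$ in absolute value.*

*Proof.* The hinge term of $x_e$ against $b$ is $\big(-\mathrm{gap}_e(\mathbf v)/(h_a-h_b)\big)_+$. If $h_a>h_b$, this is the summand in (7), and $b\notin J_e$. If $h_a<h_b$, it is that summand minus $(v_a-v_b)'x_e$, and $b\in J_e$.

Bound every other hinge term from below by its linearization at $\mathbf w^0$, and expand the regularizer. By (5) and (6), the linear terms add up to $\tau(\mathbf v)/30$. This proves (7).

Each linearized term has its margin at distance at least $1/Q$ from 1, and every example has $\ell_1$-norm at most 3. Under the stated bound on $\mathbf v$, a margin moves by at most $6/(600k)=1/Q$. All the linearizations are then exact. ∎

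To prove part 1 of Theorem 3.3, let $\mathbf v=\mathbf w-\mathbf w^0$ and $V=\sum_e(-\mathrm{gap}_e(\mathbf v))_+$. Proposition 5.2(1) gives $\frac12([Az(\mathbf v)]_r+\tau(\mathbf v))\ge-3V$. Inequality (7) gives $P(\mathbf w)-P(\mathbf w^0)\ge\tau(\mathbf v)/30+V/5$. Therefore

$$[Az(\mathbf v)]_r\ge-\tau(\mathbf v)-6V\ge30\,\big(P(\mathbf w^0)-P(\mathbf w)\big).$$

To prove part 2, take $z$ attaining $\gamma$ and apply Proposition 5.2(2) to $(z,-\gamma)$. The resulting $\mathbf v$ has $V=0$, $\tau(\mathbf v)=-\gamma$, and entries bounded by 4. For $t=\gamma/(2400k)$, the equality case of Lemma 5.3 gives

$$P(\mathbf w^0)-P(\mathbf w^0+t\mathbf v)\ge\frac{t\gamma}{30}-16kt^2=\frac{\gamma^2}{90000\,k}.$$

This proves Theorem 3.3. ∎

## 6 Discussions and future works

We showed that, when the number of classes is unrestricted, separability and the Weston-Watkins SVM become as hard as linear programming at exactly two features. The hardness of (P) concerns exact and high-accuracy training. It does not rule out fast methods whose running time is polynomial in $1/\epsilon$.

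One remaining question is whether planar separability can encode sparse linear programs in nearly linear size. Another is the complexity of the Weston-Watkins SVM with one feature *and* offsets, which lies between Proposition 2.1 and Theorem 3.3.

## References

- Alpers, A., Brieden, A., Gritzmann, P., Lyckegaard, A., and Poulsen, H. F. Generalized balanced power diagrams for 3D representations of polycrystals. *Philosophical Magazine*, 2015.
- Arora, S., Babai, L., Stern, J., and Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.
- Aurenhammer, F. Recognising polytopical cell complexes and constructing projection polyhedra. *J. Symbolic Comput.*, 1987.
- Bennett, K. P. and Mangasarian, O. L. Multicategory discrimination via linear programming. *Optim. Methods Softw.*, 1994.
- Borgwardt, S. On soft power diagrams. *J. Math. Model. Algorithms Oper. Res.*, 2015.
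- Crammer, K. and Singer, Y. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.
- De Loera, J. A., Haddock, J., and Rademacher, L. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Comput.*, 2020.
- Diakonikolas, I., Iakovidis, G., and Ma, M. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
- Ding, M., Kyng, R., and Zhang, P. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*, 2022.
- Doğan, Ü., Glasmachers, T., and Igel, C. A unified view on multi-class support vector classification. *JMLR*, 2016.
- Goldschlager, L. M. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 1977.
- Itai, A. Two-commodity flow. *J. ACM*, 1978.
- Keerthi, S. S., Sundararajan, S., Chang, K.-W., Hsieh, C.-J., and Lin, C.-J. A sequential dual method for large scale multi-class linear SVMs. *KDD*, 2008.
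- Kyng, R. and Zhang, P. Hardness results for structured linear systems. *FOCS*, 2017.
- Megiddo, N. Linear programming in linear time when the dimension is fixed. *J. ACM*, 1984.
- Roth, B. and Whiteley, W. Tensegrity frameworks. *Trans. Amer. Math. Soc.*, 1981.
- Smale, S. Mathematical problems for the next century. *Math. Intelligencer*, 1998.
- Végh, L. A. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.*, 2016.
- Weston, J. and Watkins, C. Support vector machines for multi-class pattern recognition. *ESANN*, 1999.
- Whiteley, W. Rigidity and polarity II: Weaving lines and tensegrity frameworks. *Geom. Dedicata*, 1989.

## Appendix

### A.1 Proof of Proposition 2.1

Decision regions are convex, so separability requires the intervals spanned by the classes to be pairwise disjoint. These intervals can be found and sorted in $O(n+k\log k)$ operations.

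Suppose that they are disjoint. Number them from left to right, and let $\rho_j$ be the distance between intervals $j$ and $j+1$. Margins of at least 1 force $w_{j+1}-w_j\ge2/\rho_j$. Conversely, given such slopes, choose the offsets so that consecutive scores cross midway between their intervals. Every margin is then a nonempty sum of terms that are at least 1. Since

$$k\sum_jw_j^2=\Big(\sum_jw_j\Big)^2+\sum_{i<j}(w_j-w_i)^2,$$

the hard-margin solution has $w_{j+1}-w_j=2/\rho_j$ and $\sum_jw_j=0$.

For (P), discard the examples with $x_i=0$. Let $e_j$ be the $j$-th unit vector. The Lagrange dual minimizes $\frac12\|w(\alpha)\|^2-\sum\alpha_{ij}$ over $0\le\alpha_{ij}\le C$, where

$$w(\alpha)=\sum_i\sum_{j\ne y_i}\alpha_{ij}x_i(e_{y_i}-e_j).$$

At a dual optimum, $w(\alpha)$ solves (P).

Regard $\alpha_{ij}|x_i|$ as the flow on an arc from $j$ to $y_i$, reversed if $x_i<0$. This arc has capacity $C|x_i|$ and unit cost $-1/|x_i|$. The net inflow at class $j$ is $[w(\alpha)]_j$. Join each class to a root by two opposite arcs of capacity $Ck\sum_i|x_i|$, each costing half the square of its flow. A minimum-cost circulation uses at most one arc of each pair, so it solves the dual. Minimum-cost flow with separable convex quadratic costs, linear costs included, is solvable in strongly polynomial time (Végh, 2016). ∎

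### A.2 Proof of Theorem 3.2

Start with the $M\le3s$ comparisons of Proposition 5.2. By parts 1 and 3, the map $z(\cdot)$ sends the assignments with all gaps positive onto $\{z:Az>0\}$.

**Making the values of $\theta$ distinct.** We use a form of the classical self-stress of the complete graph on four vertices. Replace each comparison $e=(a,b,\theta)$ by two new nodes $u,\tilde u$ and the five comparisons

$$(a,u,\theta-2\varepsilon),\quad(a,\tilde u,\theta+2\varepsilon),\quad(u,b,\theta-3\varepsilon),\quad(u,\tilde u,\theta-\varepsilon),\quad(\tilde u,b,\theta+\varepsilon).$$

With weights $2,2,1,1,3$, their gaps add up to $4\,\mathrm{gap}_e$. Hence they can all be positive only if $\mathrm{gap}_e>0$.

Conversely, $v_u$ can be chosen to prescribe the first and third gaps, and $v_{\tilde u}$ to prescribe the second and fifth. If we set these four equal to $\frac49\mathrm{gap}_e$, the remaining gap has the same value.

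Number the original comparisons $e=1,\dots,M$. Let $\rho$ be the least distance between distinct original values of $\theta$, which we find by sorting. For comparison $e$, use

$$\varepsilon=\frac\rho8\Big(1+\frac e{4M}\Big).$$

Each new value is within less than $\rho/2$ of its original value. The numbers $i(1+\frac e{4M})$, for $i\in\{-3,-2,-1,1,2\}$ and $e\in[M]$, are distinct. Hence the $5M$ new values are distinct.

**The layout.** Number the nodes by distinct integers $1,2,\dots$, and create one coupler for each new comparison $e=(a,b,\theta_e)$. At the point $(\xi,\eta,\zeta)$, the base scores of a node $u$ and a coupler $e$ are

$$\phi_u=u\eta-\tfrac12u^2,\qquad\phi_e=\theta_e\xi-\tfrac12\theta_e^2-\zeta.$$

Let $\delta$ be a third of the least distance between the $\theta_e$, and put

$$x_{e,u}=\big(\theta_e,\ u,\ \tfrac12(\theta_e^2-u^2)\big),\qquad t_e=\delta\,(1,0,\theta_e).$$

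Among the nodes, the largest score belongs to the one nearest to $\eta$. Among the couplers, it belongs to the one whose $\theta$ is nearest to $\xi$. At $x_{e,u}\pm t_e$, these are uniquely $u$ and $e$, and both have score $u^2/2$. The second coordinate of $x_{e,a}-x_{e,b}$ is nonzero, while that of $t_e$ is zero. Thus we have a layout with $20M\le60s$ examples.

Given a classifier, let $v_u=([w_u]_1,[w_u]_3)$ and $z(f)=z(\mathbf v)$. Then $(w_a-w_b)'t_e=\delta\,\mathrm{gap}_e(\mathbf v)$, and adding a multiple of $\phi$ leaves $\mathbf v$ unchanged. Lemma 4.2 now gives (1).

Each coordinate is obtained by a bounded number of arithmetic operations from numbers with $O(\log(2sD))$ bits, which gives the bound on bit length. ∎

### A.3 Proofs of Corollaries 3.4 and 3.5

We first check that the reductions preserve conditioning.

**Lemma A.1.** *If $\gamma>0$, the data sets of Theorems 3.1 and 3.2 have $\Gamma\le(2sD)^{O(1)}/\gamma$.*

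*Proof.* Let $T$ denote a quantity of size $(2sD)^{O(1)}$ that may change from line to line, and take $z$ attaining $\gamma$.

In Lemma 4.4(2), choose $\beta=\gamma/2$ and $\varepsilon=\gamma/(4(m+1)\mathbb 1'\Delta_{m+1})$. The right side of (4) then has absolute value at least $\gamma/4$ in every row. For three features, the choices in Proposition 5.2(3) and Section A.2 make every gap at least $\frac49\gamma/(6p+3)$. In both cases, the node vectors are bounded by $T$, and every coupler has $(v_a-v_b)'t_e\ge\gamma/T$.

In Lemma 4.2, each $\psi_e$ solves three independent equations whose coefficients have $O(\log(2sD))$ bits. It can therefore be chosen with coefficients bounded by $T$. The base scores at the examples also have $O(\log(2sD))$ bits, so their nonzero differences are at least $1/T$. Hence some $\Lambda\le T$ makes all margins at least $\gamma/T$. Rescaling the classifier completes the proof. ∎

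*Proof of Corollary 3.4.* The constructions use a number of operations polynomial in $m$ and $p$, on numbers of polynomial bit length. They are therefore strongly polynomial. Conversely, (S) is equivalent to the linear system requiring all margins to be at least 1. Together with Section 2.2, this proves part 1.

Part 2 follows from Theorem 3.3 with $\epsilon=\gamma_0^2/(10^6k)$. Part 3 follows from Theorems 3.1 and 3.2 and Lemma A.1.

For part 4, we reduce from the monotone circuit value problem, which is P-complete (Goldschlager, 1977). Introduce a variable for each input and gate, and impose the following inequalities:

- $z_g<0$ for each false input $g$;
- $z_g<z_a$ and $z_g<z_b$ for each gate $g=a\wedge b$;
- $z_g<z_a+z_b$ for each gate $g=a\vee b$;
- $z_g>0$ for the output gate.

By induction, every false gate has a negative variable, so feasibility implies that the output is true. Conversely, give the inputs the values 0 and 1, and evaluate the gates as minima and sums. True gates receive positive values. Subtracting a sufficiently small amount at each input and gate makes the first three kinds of inequality strict and keeps a true output positive.

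After normalization, this system has $D=O(1)$. Each number in Sections 4.3 and 5.3 is obtained by a bounded number of nested sums, arithmetic operations and roundings on $O(\log 2s)$-bit numbers. Both data sets can thus be produced in logarithmic space. Finally, P is closed under complement, and feasibility of (S) is in P because linear programming is. ∎

*Proof of Corollary 3.5.* In the data set of Section 4.3, repeat each example of a structural coupler $m+1$ times. Let

$$E=\min_z\ \big|\{r:[Az]_r\le0\}\big|.$$

By Lemma 4.4(2), some classifier makes at most $E\le m$ errors. A classifier with at most $m$ errors is correct on all structural examples. By Lemma 4.4(1), it makes an error in every row violated by $z(f)$. Hence the least number of errors is exactly $E$.

Now let the rows of $A$ be positive multiples of $y_i(x_i,1)$, for binary examples $(x_i,y_i)$ of arbitrary dimension with $y_i=\pm1$. Then $E$ is the least number of errors of a halfspace. This number is NP-hard to approximate within any constant factor (Arora et al., 1997). ∎

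### A.4 Proof of Theorem 3.6

**Upper bounds.** For $d=1$, use the construction of Section A.1 with $w_j=2(j-1)$ and $c_1=0$. This is allowed because $\rho_j\ge1$, and it gives $|c_j|\le2kU$.

For $d=2$, the system requiring margins of at least 1 has a solution whose nonzero entries solve a nonsingular square subsystem of order at most $3k$. Each row is integral and, together with its right side, has Euclidean norm at most $3U$. Cramer's rule and Hadamard's inequality give $\Gamma\le(3U)^{3k}$.

**Lower bound.** Let $\Lambda=\lfloor U/(4k^2)\rfloor\ge2$, and number the classes $0,\dots,k-1$. For $i\in[k-1]$, take the points

$$x_i=\big(i-1,\ i^2-2i-\tfrac1\Lambda\big),\qquad x_i^+=(i,\ i^2),\qquad x_i^-=\big(i-\tfrac14,\ i^2-\tfrac i2\big),$$

with labels $i$, $i$ and $0$, respectively. Multiplying the coordinates by $4\Lambda$ puts them in $\{-U,\dots,U\}^2$. Since this does not affect which score values are attainable, we compute in the unscaled coordinates.

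The functions $\ell_j(\xi,\eta)=2j\xi-j^2-\eta$ satisfy

$$\ell_j(x_i)=1+\tfrac1\Lambda-(j-i+1)^2,\qquad\ell_j(x_i^+)=-(j-i)^2,\qquad\ell_j(x_i^-)=\tfrac1{16}-\big(j-i+\tfrac14\big)^2.$$

To see that the data are separable, take $f_0=0$ and $f_j=Z^j\big(\ell_j+\varepsilon(\xi-j+\frac18)\big)$, where $\varepsilon>0$ is small. The score $f_i$ is positive at $x_i^+$ and negative at $x_i^-$, while every $f_j$ with $j\notin\{0,i\}$ is negative at both points. At $x_i$ we have $f_i>0$ and $f_j<0$ for $j>i$. For large $Z$, the score $f_i$ also exceeds every $f_j$ with $j<i$ there.

Now let $f$ have all margins at least 1, and put $F_i=f_i-f_0$. Write $F_i=\lambda\ell_i+\mu(\xi-i)+\nu$. The examples $x_i^+$ and $x_i^-$ give $0<\nu<\mu/4$. Hence

$$0<F_i(x_i)=\lambda/\Lambda-\mu+\nu<\lambda/\Lambda.$$

For $i\le k-2$, it follows that

$$F_{i+1}(x_{i+1})>F_i(x_{i+1})=\lambda\big(1+\tfrac1\Lambda\big)+\nu>\Lambda\,F_i(x_i).$$

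Since $F_1(x_1)\ge1$, we obtain $F_{k-1}(x_{k-1})\ge\Lambda^{k-2}$. On the integer grid, a difference of two scores with coefficients bounded by $\Gamma$ is at most $6U\Gamma$. Therefore $\Gamma\ge\Lambda^{k-2}/(6U)$. ∎
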